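# Two Varied Objectives: No Logarithm of the Horizon, but Linear in the Number of Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

In *learning with varied objectives* (LVO), a learner chooses among $K$ actions for $T$ rounds while the weights of $d$ sub-objectives change arbitrarily. Existing regret bounds exceed $\sqrt T$ by a logarithmic factor of $T$. We ask how many objectives it takes to make this factor necessary, and show that the answer is three.

The case of two objectives behaves unexpectedly. We give an algorithm with regret $O(K\sqrt{T\log K})$ on every fixed weight sequence. We also prove the lower bound $\Omega(\sqrt{KT\min\{K,\log^*(T/K)\}})$, where $\log^*$ is the iterated logarithm. Hence, as $T\to\infty$, the optimal coefficient of $\sqrt T$ is of order $\sqrt K$ for one objective, of order $K$ up to a factor $\sqrt{\log K}$ for two, and infinite for three or more.

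**Keywords:** learning with varied objectives, online decision making, minimax regret

## 1 Introduction

Ma, Zhang, Ding and Zhou [15] introduced LVO through the example of a driver whose relative concern for speed and fuel keeps changing. Their VaRons algorithm has regret $O(K\sqrt{dT\log(T/K)})$. They note two apparent losses against the $\sqrt{KT}$ rate of ordinary bandits: the logarithm, and the linear dependence on $K$, which they regard as sub-optimal.

Their example has exactly two objectives. The weight is then a single dial, each action's loss is a line, and two actions change order at most once. We study the following question:

> *Is it any harder to follow an arbitrarily changing trade-off between two objectives than to optimize one fixed objective?*

In terms of $T$ it is not, since the logarithm can be removed entirely. In terms of $K$ it is polynomially harder: every guarantee of the form $c(K)\sqrt T$ must have $c(K)=\Omega(K)$. So the two losses cannot both be removed. Table 1 summarizes the results.

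**Table 1: Minimax regret for fixed $K\ge2$, fixed $d$, and all sufficiently large $T$.**

| Objectives | Lower bound | Upper bound |
|---|---|---|
| $d=1$ | $\sqrt{KT}$ [4] | $\sqrt{KT}$ [2] |
| $d=2$ | $K\sqrt T$ (Theorem 3.2) | $K\sqrt{T\log K}$ (Theorem 3.1) |
| $d\ge3$ | $\sqrt{T\log T}$ (Proposition 3.3, after [14]) | $K\sqrt{dT\log T}$ [15] |

Our contribution is the middle row. To our knowledge, no $O(\sqrt T)$ bound was known there even for $K=2$, and no lower bound above $\sqrt{KT}$ was known.

## 2 Problem Formulation

**The LVO problem.** Each action $a\in[K]$ has an unknown vector $\mathbf L(a)\in[0,1]^d$. The weights $\mathbf w_1,\dots,\mathbf w_T$ are arbitrary points of the simplex, fixed before play. At time $t$ the learner sees $\mathbf w_t$, chooses $a_t$, and observes $y_t\in[0,1]$ with mean $\mathbf w_t^\top\mathbf L(a_t)$. Given the past, the law of $y_t$ depends only on $t$ and $a_t$.

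For $d=2$, write $\mathbf w_t=(1-s_t,s_t)$ and call $s_t\in[0,1]$ the *position*. The loss $\ell_a(s)$ is affine in $s$, and so is each difference $D_{ab}=\ell_a-\ell_b$. When the pair is clear, we write $D$ for this difference and $\lambda$ for its slope. Thus $|D|\le1$ and $|\lambda|\le2$.

**Performance measures.** Let $\mathrm{gap}_t(a)=\mathbf w_t^\top\mathbf L(a)-\min_b\mathbf w_t^\top\mathbf L(b)$. The dynamic regret is
$$\bar{\mathcal R}_T=\mathbb E\sum_{t=1}^T\mathrm{gap}_t(a_t).$$
Its minimax value is denoted by $\mathcal R^*_d(K,T)$. All unspecified constants are universal, and $K\ge2$.

**Challenges.**

- **Many scales.** The distance of $s_t$ from some point can double about $\log T$ times. Each doubling may expose a slope that was previously invisible. Re-checking the actions every time produces the logarithm.
- **Few checks.** The learner must therefore rely on unverified comparisons. Its checks must be so cheap that they cannot carry even a logarithmic confidence factor.
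- **Many crossings.** Up to $\binom K2$ comparisons can become wrong, but the learner can afford to be surprised only $O(K)$ times.

## 3 Our approaches

### 3.1 SlopeWatch for two objectives

SlopeWatch consists of a filter and a master. The filter treats two lines as parallel until it discovers their relative slope. It looks for such slopes with short random tests, and shares every discovered slope among all pairs. The master chooses among the actions that the filter regards as tied.

For sufficiently large constants $C_0$ and then $C_1$, set
$$\delta=\frac{C_1K^4}{\sqrt T},\qquad \beta=\frac K{\sqrt T},\qquad r(m)=C_0\sqrt{\frac{\ln(eT/m)}m},\qquad m(\eta)=\min\{m\in[T]:r(m)\le\eta\}.$$

**Samples and buckets.** To *sample* the pair $(a,b)$, play one of its actions by a fair coin. Record $x=2y_t-1$ if $a$ was played, and $x=1-2y_t$ otherwise. Then $x\in[-1,1]$ has mean $D_{ab}(s_t)$.

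Each sample goes into one *bucket*, chosen beforehand. For a bucket, $m$ denotes its size, $\bar x$ its mean sample, and $\bar s$ its mean position. Since $D$ is affine, $\bar x$ estimates $D(\bar s)$.

Each unordered pair, in a fixed orientation, reports a *belief* $h_{ab}$ about $D_{ab}(s_t)$. We put $h_{ba}=-h_{ab}$ and $h_{aa}=0$. At most one pair is *visited* per round, and only that pair may take a sample. A pair passes through three states.

**Fresh pairs.** The belief is $0$. The pair keeps a center $z$, initially $0$, an accuracy $\eta$, initially $1$, and two buckets, one for $s<z$ and one for $s\ge z$. Every visit is a sample. The bucket receiving the sample is then examined.

- If $r(m)\le\max(|\bar x|,\delta)/1000$, the pair becomes *settled*, with $q=\bar s$, $v=\bar x$ and $\Delta=\max(|v|,\delta)$.
- Otherwise, if $r(m)\le\eta/2002$, set $z=\bar s$, halve $\eta$, and open two new buckets.

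**Settled pairs.** The belief is $v$ if $|v|\ge\delta$, and $0$ otherwise. The *rings* are the one-sided sets $\{s:\varrho\le\pm(s-q)<2\varrho\}$ for $\varrho=1,\frac12,\frac14,\dots$. Each ring has a bucket. A visit with $s_t$ in a ring is a sample in either of two cases.

- *An audition is running in the ring.* If none is running, the visit starts one with probability $\beta$, with balance $1$ and a uniform sign $\omega$. Each sample in the ring adds $\omega(x-v)-\Delta/10$ to the balance. The audition ends when the balance is at most $0$.
- *The dictionary requests it.* A global set $\Sigma$ stores discovered slopes. It requests a sample if some $\sigma\in\Sigma$ satisfies $\Delta/15\le\sigma\varrho\le6$ and the bucket has fewer than $m(\sigma\varrho/66)$ samples.

A *discovery* occurs when a ring's bucket satisfies
$$|\bar x-v|\ge10\,r(m)+\Delta/100.\tag{1}$$
Then $\sigma=|\bar x-v|/|\bar s-q|$ is added to $\Sigma$, and the pair becomes *tracked* with this $\sigma$.

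**Tracked pairs.** The levels are $\eta=4\delta,8\delta,\dots$, up to the first value that is at least $1$. Level $\eta$ divides $[0,1]$ into cells of width $\sqrt{\eta\delta}/(100\sigma)$, each with a bucket. Inspect the cells containing $s_t$, from the largest $\eta$ downward.

- If the bucket has fewer than $m(\eta/50)$ samples, stop with belief $0$. A visit is then a sample for this bucket.
- Otherwise, if $|\bar x|\ge\eta/3$, stop with belief $\bar x$.

If no level stops, the belief is $0$. If the pair has sampled more than $600\sqrt{\eta/\delta}$ cells of some level $\eta$, the whole filter, including $\Sigma$, is *reset*.

**The master.** The master runs Exp4 [4] and receives a nonempty set $B_t$ of actions from the filter. Let $M=\lceil10\delta\sqrt T\rceil$ and $n=\lceil T/M\rceil$. The *landmarks* at time $kn$ are the order statistics of ranks $n,2n,\dots,kn$ among $s_1,\dots,s_{kn}$.

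A *rule* answers "left" or "right" in each round. It gives a constant answer either forever or through a specified time $kn$. After that time it answers "left" exactly when $s_t<y$. Here $y$ is a specified one of $M+1$ equally spaced points between two landmarks of time $kn$, which are specified by their ranks.

An *expert* consists of distinct actions $\alpha_1,\dots,\alpha_P$ and $P-1$ rules. Let $i_-$ and $i_+$ be the first and last indices with $\alpha_i\in B_t$. The expert recommends $\alpha_i$ for the first $i\in[i_-,i_+)$ whose rule says "left", and $\alpha_{i_+}$ if there is no such $i$. If no listed action is in $B_t$, it recommends the first member of $B_t$.

Since $M=O(K^4)$, there are $\exp(O(K\log K))$ experts.

> **Algorithm 1: SlopeWatch**
>
> Initially all pairs are fresh and $\Sigma=\emptyset$. For $t=1,\dots,T$:
> 1. Receive $s_t$ and compute all beliefs.
> 2. Let $\phi(b)\in\arg\max_a h_{ba}$, with $\phi(b)=b$ when the maximum is $0$.
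> 3. Take a cycle of $\phi$, possibly a fixed point, and draw the *leader* $b_t$ uniformly from it.
> 4. Draw $c_t$ uniformly from $[K]$. If $c_t\ne b_t$, visit the pair $\{b_t,c_t\}$.
> 5. If the visit is a sample, take it and update the pair. Otherwise let the master play, with $B_t=\{a:h_{b_ta}=0\}$.
>
> If $\delta>1$, omit the filter and use $B_t=[K]$.

**Theorem 3.1.** *For $d=2$, on every instance and every weight sequence, Algorithm 1 satisfies*
$$\bar{\mathcal R}_T=O\big(K\sqrt{T\log K}\big).$$

**Remark 1 (Why the logarithm disappears).** An unnecessary audition costs $O(1)$, whatever the gap. If a belief is wrong by $g$, an audition survives with probability $\Omega(g)$. The chance of a discovery is therefore proportional to the damage being done, and each surprise costs $O(K/\beta)=O(\sqrt T)$. The differences of $K$ slopes occupy only $O(K)$ dyadic scales, so the dictionary limits the number of surprises to $O(K)$.

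### 3.2 Lower bounds

**Theorem 3.2.** *For $T\ge K\ge2$,*
$$\mathcal R_2^*(K,T)=\Omega\Big(\sqrt{KT\,\min\{K,\;1+\log^*(T/K)\}}\Big).$$
*This holds for Bernoulli feedback, even if the learner knows the whole weight sequence in advance.*

The construction makes the learner search the same actions many times. One search takes $n$ rounds and hides a good action at one of $J$ scales. With gap $J\sqrt{K/n}$, it costs $\Omega(\sqrt{Kn})$ for every $J$. If each search uses exponentially fewer scales than the preceding one, the earlier searches are too coarse to help with it. This allows about $\log^*T$ searches.

**Remark 2 (Minimax optimality).** Theorems 3.1 and 3.2 give
$$cK\le\liminf_{T\to\infty}\frac{\mathcal R_2^*(K,T)}{\sqrt T}\le\limsup_{T\to\infty}\frac{\mathcal R_2^*(K,T)}{\sqrt T}\le CK\sqrt{\log K}.$$
Bounds of the form $\sqrt{KT}\,\mathrm{polylog}\,T$ remain valid, but their extra factor cannot be replaced by a constant.

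A third objective restores the logarithm. We obtain this by placing the digit-by-digit construction of Li, Wang and Zhou [14] inside the simplex.

**Proposition 3.3.** *For $d\ge3$, $K\ge2$ and $T\ge4$, we have $\mathcal R_d^*(K,T)=\Omega(\sqrt{T\log T})$.*

## 4 Related work

One related area is **linear contextual bandits**, of which LVO is the case with a shared context and a separate parameter for each action. Optimism [1], multi-level elimination [3, 7] and regression reductions [8] all give bounds with logarithmic factors of $T$. Li, Wang and Zhou [14] proved that a factor $\sqrt{\log T}$ is necessary in the general model, and matched their lower bound up to iterated logarithms. Their construction varies two quantities independently, which one dial does not allow. Goldenshluger and Zeevi [10] obtain sharp rates for a one-armed problem with an i.i.d. scalar covariate. Jin [11] proves a polynomial penalty for contexts that adapt to past play, whereas Theorem 3.2 uses one public, deterministic sequence.

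Another is **non-stationary bandits**. A single phase of our lower bound is a version of the hidden-change argument of Garivier and Moulines [9]. The new step is to stack many phases in one arrangement of $K$ lines. Randomly timed re-examination of discarded actions appears in [5, 16], and Lattimore [12] studies the price of favoring a default action. Our auditions are sequential tests in the sense of Wald [17], and the radius $r(m)$ follows MOSS [2]. The fact that $K$ points determine $O(K)$ distance scales is familiar from well-separated pair decompositions [6].

## 5 Conclusion and Future work

One, two and three objectives give three different long-horizon rates for LVO. Several questions remain open.

- Our bounds for two objectives differ by $\sqrt{\log K}$ as $T\to\infty$.
- The lower bound reaches $K\sqrt T$ only when $T$ is a tower of height $\Theta(K)$. We have not determined the rate at shorter horizons.
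- The master takes time exponential in $K$.
- The upper bound does not cover weights that react to the learner.

# Supplementary Materials

## A Theoretical Analysis

### A.1 Proof of Theorem 3.1

A *run* lasts from an initialization of the filter until the next reset or time $T$. Lemmas A.1–A.5 assume $\delta\le1$ and concern one run, conditionally on the history at its start.

Every nonzero belief has $|h|\ge\delta$. Define the *defect* of a pair at the current position by
$$f=\begin{cases}(|D-h|-|h|/2)^+,&h\ne0,\\ (|D|-2\delta)^+,&h=0.\end{cases}$$
The *price* of a sample is $\delta+|D(s_t)|$. We first bound the total price of the samples and the total defect of the visited pairs.

Put $Q=\ln(eT\delta^2)/\delta=O(\sqrt T\log K/K^4)$. For $\eta\in[\delta/10^4,10]$ we have $m(\eta)=O(\eta^{-2}\ln(eT\eta^2))$. Hence, along any doubling sequence of values $\eta$ in this range,
$$\sum_\eta\big(1+\sqrt{\eta/\delta}\big)\,\eta\,m(\eta)=O(Q).\tag{2}$$

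Let $\zeta_t$ be the largest value of $(|\bar x-D(\bar s)|-r(m))^+$ attained by any bucket of the run up to time $t$. Let $\zeta$ be its final value, and put $\zeta'=\zeta+100\zeta^2/\delta$.

**Lemma A.1.** *$\mathbb E\zeta^2=O(1/T)$, with a constant independent of $C_1$. Consequently $\mathbb E\zeta'=O(1/\sqrt T)$.*

*Proof.* Call the samples numbered $2^k,\dots,2^{k+1}-1$ in a bucket its $k$-block. At most $T/2^k$ such blocks are ever started. Enumerate them by starting time. Membership of a sample in a given block is decided before the sample is drawn.

By the maximal Azuma–Hoeffding inequality, the partial sums of $x-D(s)$ in a given $k$-block exceed $u$ in absolute value with probability at most $2\exp(-u^2/2^{k+1})$. A union bound gives a variable $Z\ge0$ with $\Pr(Z>z)\le e^{-z}$ such that, for all $k$, all these partial sums are bounded in absolute value by
$$\sqrt{2^{k+1}\big(Z+2\ln(eT/2^k)\big)}.$$

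Summing over $2^k\le m$ gives $|\bar x-D(\bar s)|\le C\sqrt{(Z+\ln(eT/m))/m}$. If $Z\le2\ln(eT/m)$, this is at most $r(m)$ for $C_0\ge\sqrt3\,C$. Otherwise $1/m\le e^{Z/2}/T$. Thus $\zeta^2=O(Ze^{Z/2}/T)$, which has expectation $O(1/T)$. ∎

For a ring $R$ of radius $\varrho$, put $e_R=|\lambda|\varrho$. On $R$, the function $D-D(q)$ has constant sign and magnitude between $e_R$ and $2e_R$. When $e_R\ge\Delta/40$, put $m_R=m(e_R/22)$, and call $R$ *full* once its bucket has at least $m_R$ samples. Three facts hold at every time $t$.

**(F1)** A settled pair has $|v-D(q)|\le\Delta/1000+\zeta_t$. This follows from the settling rule.

**(F2)** If a ring is full and its pair is still settled, then $e_R<40\zeta_t$. Indeed, the failure of (1) gives
$$e_R\le|D(\bar s)-D(q)|\le11r(m)+0.011\Delta+2\zeta_t\le0.94\,e_R+2\zeta_t.$$

**(F3)** At a discovery, $\big||\lambda|/\sigma-1\big|\le0.1+200\zeta_t/\delta$. Indeed, $g=|\bar x-v|$ is at least $\delta/100$, and $|\lambda||\bar s-q|$ differs from $g$ by at most $g/10+2\zeta_t$.

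**Lemma A.2.** *Over all visits to fresh and tracked pairs, the total defect and total price are $O(K^2Q+T\zeta')$. If $\zeta\le\delta/2000$, the run does not end in a reset.*

*Proof.* Consider a fresh pair. When its center changes, the settling test has failed, so the new center has $|D(z)|\le1001r(m)+\zeta$. It follows that $|D(z)|\le\eta+\zeta$ always holds. Also $\eta\ge\delta$, since the pair settles once $r(m)\le\delta/1000$.

A bucket at accuracy $\eta$ receives $m\le m^*:=m(\eta/2002)$ samples. Its first $m-1$ samples did not settle the pair, and $m\,r(m)$ is increasing. Therefore $|\sum D(s)|\le\eta m^*+m\zeta+1$, where the sum is over the bucket. Since $D-D(z)$ has one sign on the bucket,
$$\sum|D(s)|\le\Big|\sum D(s)\Big|+2m|D(z)|=O(\eta m^*+m\zeta).$$
Every visit is a sample and $f\le|D|$, so (2) gives the claim for fresh pairs.

Now consider a tracked pair. By (F3), the oscillation of $D$ on a level-$\eta$ cell is at most
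$$0.011\eta+2\zeta\sqrt{\eta/\delta}\le0.021\eta+100\zeta^2/\delta.$$
A completed bucket therefore estimates $D$ throughout its cell within $\eta/20+\zeta'$. This has two consequences:

- If the inspection reaches level $\eta$, then $|D(s_t)|\le\eta+\zeta'$.
- If a visit is not a sample, then $f\le\zeta'$.

Level $\eta$ receives $O(\sqrt{\eta/\delta}\,m(\eta/50))$ samples in the run, so (2) applies again.

Finally, suppose $\zeta\le\delta/2000$. Then $\zeta'\le\delta$ and $|\lambda|\ge0.8\sigma$. All samples at level $\eta$ lie in $\{|D|\le2\eta\}$, an interval of length at most $5\eta/\sigma$. It meets at most $500\sqrt{\eta/\delta}+2$ cells, so there is no reset. ∎

**Lemma A.3.** *The expected total price of the samples of settled pairs is $O(K\sqrt T)$.*

*Proof.* First consider rings with $e_R\ge\Delta/40$, where a sample has price $O(e_R+\zeta)$. If $e_R<40\zeta$, this is $O(\zeta)$. Otherwise (F2) limits the ring to $m_R$ samples. By (2), these rings contribute $O(K^2Q+T\zeta)$.

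Next consider rings with $e_R<\Delta/40$. If $|v-D(q)|>\Delta/40$, then (F1) gives $\Delta=O(\zeta)$, so each price is $O(\zeta)$.

In the remaining case, which is determined when the pair settles, $|D-v|\le3\Delta/40$ on the ring. Each price is then at most $3\Delta$, and an audition's balance has drift at most $-\Delta/40$. By optional stopping, an audition takes $O(1/\Delta)$ samples in expectation, at expected price $O(1)$. At most $\beta T$ auditions start in expectation.

The dictionary's requests in these rings have price $O(\sigma\varrho)$ each. By (2), they cost $O(Q)$ per pair and per dictionary entry, and $|\Sigma|\le K^2$. The total is $O(K^4Q+\beta T+T\,\mathbb E\zeta)=O(K\sqrt T)$. ∎

The *class* of a pair with $\lambda\neq0$ is $\lfloor\log_2|\lambda|\rfloor$.

**Lemma A.4.** *There are at most $4K$ classes.*

*Proof.* Let $U$ be uniform on $[0,8)$. For $k\le3$, let $N_k$ count the cells of the grid $U+2^k\mathbb Z$ that contain the slope of some $\ell_a$. These grids are nested.

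The two slopes of a class-$k$ pair lie in different cells of grid $k$. With probability at least $1/2$, they share a cell of grid $k+2$. Hence $\mathbb E[N_k-N_{k+2}]\ge1/2$ for every class $k$. On the other hand, $\sum_{k\le1}(N_k-N_{k+2})\le2K$. ∎

The next lemma is the main step.

**Lemma A.5.** *The expected total defect over visits to settled pairs is $O(\sqrt T)$.*

*Proof.* **Step 1: reduction to dangerous visits.** Call a ring of a settled pair *dangerous* if
$$e_R\ge\max\{\Delta/5,\;4|v-D(q)|\}$$
and it is not yet full. A visit to a dangerous ring has *weight* $e_R\le2$.

For a settled pair, $f\le(|D-v|-\Delta/2)^+$. By (F1), $f\le\zeta$ if $s_t=q$ or $e_R<\Delta/5$, and $f\le2e_R+\zeta$ otherwise. A ring with $e_R\ge\Delta/5$ that is not dangerous has $e_R=O(\zeta)$, by (F1) or (F2). It therefore suffices to show that the expected total weight is $O(\sqrt T)$.

By (2), the sum of $e_Rm_R$ over all rings that are ever dangerous is at most a deterministic number $S=O(K^2Q)=O(1/\beta)$.

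Call a pair *covered* if $\Sigma$ meets $[|\lambda|/3,3|\lambda|]$. The dictionary requests a sample at every dangerous visit to a covered pair. Such visits therefore have total weight at most $S$.

**Step 2: the wait for an alarm.** Fix a class. An *alarm* is a discovery by a pair of this class, or the filling of a dangerous ring of such a pair. We claim that, after any stopping time $\tau$, the conditional expected weight of this class up to and including its next alarm is $O(1/\beta)$.

Draw the randomness after $\tau$ in advance, indexed by round. Give each round $t$ an independent *packet*. It contains the starting coin and sign for an audition of this class at time $t$, together with a private copy of all present and future sample outcomes. An audition of this class started at $t$ reads its samples from that packet. Since feedback is independent across rounds, this does not change the law of the process.

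Condition on all randomness except the packets. Consider the modified process in which this class makes no further discoveries. It agrees with the true process until the next alarm.

In the modified process, the packets affect no belief, because a settled pair's belief is constant. So they do not affect the leaders, the visits, the values $(q,v)$, the dictionary or the end of the run. The positions are also fixed in advance. Consequently, the following list is deterministic: all visits after $\tau$ to rings of this class that satisfy the displayed inequality and were not full at $\tau$. Up to the next alarm, these are exactly the dangerous visits of the class.

Call a listed visit *lucky* if its packet would start an audition that survives all subsequent listed visits to its ring. For the correct sign, the increments of the balance have mean at least
$$e_R-|v-D(q)|-\Delta/10\ge e_R/4,$$
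and they lie in an interval of length $2$. By Hoeffding's lemma, $\exp(-e_R\cdot\text{balance}/2)$ is a supermartingale. The survival probability is thus at least $1-\exp(-e_R/2)\ge e_R/4$. So visits are lucky independently, each with probability at least $\beta e_R/8$.

Fix $w>2S$, and let $u$ be the first time at which the listed weight reaches $w$, if it does. Call a listed visit $t\le u$ *early* if its ring has at least $m_R$ listed visits in $[t,u]$. Call it *idle* if no audition is running in its ring just before it. Suppose that there is no alarm through time $u$. Then:

- Visits that are not early have total weight at most $S$.
- Visits that are not idle are samples, so they also have total weight at most $S$.
- No early idle visit is lucky, since it would fill its ring by time $u$.

Idleness at $t$ depends only on earlier packets. Hence the product of $\mathbf 1\{\text{not lucky}\}\exp(\beta e_R/8)$ over early idle visits has expectation at most $1$. It follows that
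$$\Pr(\text{no alarm through }u)\le\exp\big(-\beta(w-2S)/8\big).$$
Integrating over $w$ bounds the expected weight by $2S+2+8/\beta$. This proves the claim.

**Step 3: counting alarms.** Call an alarm at time $t$ *bad* if $\zeta_t>\delta/2000$. By (F2), any other alarm is a discovery. By (F3), it has $|\lambda|/\sigma\in[0.8,1.2]$, so it covers its entire class for the rest of the run. Thus a class collects uncovered weight only up to its first alarm, and between a bad alarm and the next alarm.

Bad alarms require $\zeta>\delta/2000$. At most $K^2$ of them are discoveries. By (F2), the others fill distinct rings with $\delta/5\le e_R<40\zeta$. Over all classes, there are therefore $O(K^2\zeta/\delta)$ bad alarms, which is $O(1)$ in expectation.

By Step 2 and Lemma A.4, the expected uncovered weight is $O(K/\beta)=O(\sqrt T)$. ∎

We now return to the whole horizon. For large $C_1$, Lemmas A.1 and A.2 show that each run ends in a reset with conditional probability at most $1/2$. The expected number of runs is thus at most two, and
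$$\mathbb E\sum_t f_{b_tc_t}=O(\sqrt T),\qquad \mathbb E[\text{total price}]=O(K\sqrt T).\tag{3}$$

**Lemma A.6.** *There are variables $V_t\ge0$ with $\mathbb E\sum_tV_t=O(K\sqrt T)$ such that:*

1. *$\mathrm{gap}_t(b_t)\le2\delta+2V_t$;*
2. *$\mathrm{gap}_t(a)\le4\delta+3V_t$ for all $a\in B_t$;*
3. *if $V_t<\delta/3$, then $B_t$ contains every optimal action.*

*Proof.* If $\delta>1$, take $V_t=0$ and any $b_t$. Otherwise put $F_t=\sum_af_{b_ta}$, $H_t=\max_ah_{b_ta}$ and $V_t=F_t+H_t$. Since $c_t$ is uniform, (3) gives $\mathbb E\sum_tF_t=O(K\sqrt T)$.

At a fixed point of $\phi$, we have $H_t=0$. On a longer cycle, the differences $D_{b\phi(b)}$ sum to zero, and each is at least $h_{b\phi(b)}/2-f_{b\phi(b)}$. As $b_t$ is uniform on the cycle, $\mathbb EH_t\le2\,\mathbb EF_t$.

For an optimal $a^*$, the definition of the defect gives $D_{b_ta^*}\le2\delta+\frac32H_t+F_t$. For $a\in B_t$, it gives $|D_{b_ta}|\le2\delta+F_t$. These prove items 1 and 2.

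If $V_t<\delta/3$, then $H_t=0$. Moreover, $h_{b_ta^*}\le-\delta$ would imply $D_{b_ta^*}\le-\delta/2+F_t<0$, which is impossible. So $h_{b_ta^*}=0$. ∎

**Lemma A.7.** *Some expert, depending only on the instance and the weight sequence, makes recommendations with total gap at most $15\sum_tV_t+O(K\sqrt T)$.*

*Proof.* Let $\alpha_1,\dots,\alpha_P$ represent the linear pieces of $\min_a\ell_a$ from left to right. The functions $D_i=\ell_{\alpha_i}-\ell_{\alpha_{i+1}}$ are increasing, and their roots increase with $i$. So, for each $s$, the sequence $\ell_{\alpha_i}(s)$ is first nonincreasing and then nondecreasing. Whatever its rules, an expert with this list recommends an action whose gap is at most the largest gap in $B_t$.

To choose rule $i$, consider the intervals $\{-5\delta\le D_i<0\}$ and $\{0\le D_i\le5\delta\}$. The correct answers on them are "left" and "right", respectively. Let $kn\le T$ be the first multiple of $n$ by which both intervals have received at least $n$ positions.

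Through time $kn$, or through $T$ if there is no such time, one of the intervals receives fewer than $2n$ positions. Call those rounds *exceptional*, and use the constant answer that is correct on the other interval.

At time $kn$ each interval contains a landmark. Since $10\delta/M\le T^{-1/2}$, some grid point $y$ between these landmarks has $-T^{-1/2}\le D_i(y)\le0$. Use this threshold afterwards. Outside exceptional rounds, whenever $|D_i(s_t)|\le5\delta$,
$$\text{"left"}\Rightarrow D_i(s_t)<0,\qquad\text{"right"}\Rightarrow D_i(s_t)\ge-T^{-1/2}.\tag{4}$$

If $V_t\ge\delta/3$, the expert's gap is at most $15V_t$ by Lemma A.6. Otherwise all gaps in $B_t$ are at most $5\delta$. The exceptional rounds of this kind cost at most $2Kn\min(5\delta,1)=O(K\sqrt T)$.

In every remaining round, (4) applies to all $i\in[i_-,i_+)$, and the last optimal index $i^*$ lies in $[i_-,i_+]$. The rules with $i_-\le i<i^*$ say "right", so the recommended index $j$ is at least $i^*$. Its gap is $-\sum_{i=i^*}^{j-1}D_i(s_t)\le K/\sqrt T$. ∎

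**Proof of Theorem 3.1.** By Lemma A.6, a sample round has regret at most $2V_t$ plus twice its price. By (3), these rounds contribute $O(K\sqrt T)$.

The filter never uses the master's actions or feedback. Conditionally on the filter, the master therefore faces a fixed sequence of advice and loss distributions. With $N$ experts, at most $T$ rounds and learning rate $\sqrt{2\ln N/(TK)}$, Exp4 has expected regret at most $\sqrt{2TK\ln N}$ against each expert [13, Theorem 18.1]. Here $\ln N=O(K\log K)$, so Lemma A.7 completes the proof. ∎

### A.2 Proof of Theorem 3.2

Suppose $K\ge16$, and let $1\le N\le K/4$ be the number of phases. Define
$$n=\lfloor T/N\rfloor,\qquad J_N=N,\qquad J_{i-1}=2^{20J_i},\qquad \varepsilon_i=J_i\sqrt{K/n}.$$
Assume $n\ge16KJ_0^2$, so that $\varepsilon_0\le1/4$. We show that every policy has worst-case regret $\mathcal R\ge N\sqrt{Kn}/8000$. We may assume $\mathcal R\le N\sqrt{Kn}$.

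**The weights.** Put $\rho=1/(2N)$ and $z_i=1-(2i-1)\rho$. Phase $i$ has $J_i$ stages of $\lfloor n/J_i\rfloor$ rounds each. Its stage $j$ uses the position $z_i+\rho4^{j-J_i}$. Unused rounds come after the last phase.

**The instances.** Feedback is Bernoulli with mean $\frac12-u_a(s)$. Phase $i$ has a *public action* $i$, and a *hidden action* $A_i$ with a hidden stage $j_i\in[J_i]$. Their gains are
$$u_i(s)=\varepsilon_i\,\frac{s-z_i+\rho}{\rho},\qquad u_{A_i}(s)=3\varepsilon_i\,\frac{s-z_i}{\rho\,4^{j_i-J_i}}.$$
All other actions have gain $0$. Draw the $A_i$ uniformly without replacement from the non-public actions. Draw the $j_i$ uniformly and independently.

On $[0,1]$, both gains of phase $i$ are bounded in absolute value by $G_i=6N4^{J_i}\varepsilon_i\le\varepsilon_{i-1}\le1/4$. So the instances are valid. During phase $i$:

- the public action has gain in $[\varepsilon_i,2\varepsilon_i]$;
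- the hidden action has gain $3\varepsilon_i4^{j-j_i}$ in stage $j$;
- the actions of earlier phases have gain at most $0$;
- the actions of later phases have gain at most $\varepsilon_i$.

**One phase.** Fix $i$, write $J=J_i$, and condition on the hidden choices of all other phases. Then $A_i$ is uniform on a set $F$ with $|F|\ge K/2$. Let $\mathbb P_{A,j}$ be the law under $(A_i,j_i)=(A,j)$. Let $\mathbb P_0$ be the law when every action of $F$ has gain $0$.

Put $m=\lfloor n/(1000J)\rfloor\ge n/(2000J)$. Stop at the end of stage $j$ or at the $m$-th play of $F$ in this phase, whichever comes first. Let $E_{A,j}$ be the event that $A$ has been played at least $m/2$ times in this phase by then.

Under $\mathbb P_{A,j}$, the phase has regret at least $m\varepsilon_i/2$ outside $E_{A,j}$. To see this, consider the two ways of stopping. If $F$ was played $m$ times, at least half of those plays had gain $0$. Otherwise stage $j$ was completed, and at least $m/2$ of its rounds missed the gain $3\varepsilon_i$.

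For each $j$ we have $\sum_A\mathbb P_0(E_{A,j})\le2$. So the average of $\mathbb P_0(E_{A,j})$ over $(A,j)$ is at most $1/4$.

Let $T_A$ count the plays of $A$ before phase $i$. Let $T_{A,k}$ count its plays in stage $k$ that are among the phase's first $m$ plays of $F$. For $|u|\le1/4$, we have $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12-u))\le3u^2$. On the stopped history, therefore,
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{A,j})\le3G_i^2\,\mathbb E_0T_A+27\varepsilon_i^2\sum_{k\le j}16^{k-j}\,\mathbb E_0T_{A,k}.$$

Under $\mathbb P_0$, every earlier play of $F$ costs at least $\varepsilon_{i-1}$, so $\sum_A\mathbb E_0T_A\le\mathcal R/\varepsilon_{i-1}$. Also $\sum_{A,k}T_{A,k}\le m$. Using $N\le J$, the average divergence is at most
$$\frac{216\,N^3J^2\,16^J}{2^{20J}}+\frac{58\,Jm}{n}\le\frac18.$$

By Pinsker's and Jensen's inequalities, the average of $\mathbb P_{A,j}(E_{A,j})$ is at most $1/2$. The expected regret of phase $i$ is thus at least $m\varepsilon_i/4\ge\sqrt{Kn}/8000$.

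**All phases.** Summing over the phases gives $\mathcal R=\Omega(\sqrt{NKT})$. The assumption on $n$ holds if $T/K\ge32NJ_0^2$, and $\log^*(32NJ_0^2)=O(N)$. We may therefore take
$$N=\min\{\lfloor K/4\rfloor,\;\lfloor c\log^*(T/K)\rfloor\}$$
for a small constant $c$. If this is zero, or if $K<16$, the theorem follows from the classical $\Omega(\sqrt{KT})$ bound for Bernoulli bandits with $T\ge K$ [4]. ∎

### A.3 Proof of Proposition 3.3

It suffices to take $d=3$. Let $J$ be the largest integer with $J16^J/4\le T$. Draw independent uniform signs $\xi_1,\dots,\xi_J$, and put $\theta_j=\frac12+\sum_{i\le j}\xi_i4^{-i}$.

Let $\mathbf L(2)=(\frac12,\frac{1+\theta_J}2,0)$, and give every other action the vector $(\frac12,\frac12,\frac12)$. Feedback is Bernoulli. Stage $j$ has $16^J/4$ rounds with weight
$$\mathbf w=\Big(1-\frac{s+u}2,\ \frac s2,\ \frac u2\Big),\qquad s=4^{j-J},\quad u=s\,\theta_{j-1}.$$
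In this stage the loss of action $2$ differs from $\frac12$ by $s(\theta_J-\theta_{j-1})/4$. This difference has sign $\xi_j$ and magnitude between $4^{-J}/6$ and $4^{-J}/3$.

Flipping $\xi_j$ leaves the weights through stage $j$ unchanged. It changes the mean of action $2$ in stage $i\le j$ by $4^{i-j-J}/2$. The divergence between the two laws through stage $j$ is therefore at most
$$\frac{16^J}4\cdot\frac{16}3\sum_{i\le j}\frac{16^{i-j-J}}4<\frac12.$$

By Pinsker's inequality, averaged over the signs, each round of stage $j$ is played suboptimally with probability at least $1/4$. The expected regret is at least $J4^J/96=\Omega(\sqrt{T\log T})$. ∎
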